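# How Much a Network Reveals about a Time-Varying Spillover: Exact Information and Sharp Conditions for Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Infections pass between adjoining districts, and demand shocks between trading firms, with a strength that changes from period to period. Whether that strength can be learned depends on the network. Papamichalis, Ruane and Papamichalis related the information in one period to a functional of the graph, but their lower bound needs Gaussian data with the same conditional mean at every node. We compute the expected information exactly, for every network and every mean. A closed form approximates it with relative error of order $N^{-1/2}$ on $N$ nodes, also for non-Gaussian noise. We deduce that the Kalman filter learns the spillover if and only if the graph functional diverges, and we find its rate on every undirected graph. We also obtain the minimax rate for smoothly drifting spillovers on every network. Counts obey a different criterion, which we determine as well: the contribution of each node to the functional must be capped. On two disjoint stars, Gaussian data give the parametric rate while counts admit no uniformly consistent estimator.

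## 1 Introduction

Suppose that $N$ units are connected by known weights $W=(w_{ij})$ and that their outcomes satisfy

$$
y_{i,t}=\beta_{0,t}+\beta_{1,t}\sum_j w_{ij}y_{j,t-1}+\beta_{2,t}y_{i,t-1}+\varepsilon_{i,t}. \tag{1}
$$

The target is the spillover $\beta_{1,t}$. Papamichalis, Ruane and Papamichalis (2025), henceforth PRP, give the coefficients a random-walk law and call the result a network state-space model (NSSM).

Their Theorem 1 concerns the profile information $\mathcal I_t$ that one cross-section carries about $\beta_{1,t}$. This information vanishes identically only on the complete graph. Let $\mu$ be the conditional mean of $y_{t-1}$, $\sigma^2$ the noise variance, $M$ the centring projector and $\tau_W=\|MW\|_F^2$. They prove that the conditional expectation of $\mathcal I_t$ is at most $\tau_W+\sigma^{-2}\|MW\mu\|^2$. They also prove that it is at least $\tau_W-c_N$, with $c_N\le26$, *provided $\mu$ is constant across nodes*.

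This does not yet say on which networks the spillover can be learned. The proviso has probability zero in the model once $t\ge3$. A large expectation need not make the realised information large. The bounds also do not cover counts. We close these three gaps.

**Contributions.**

1. *The information for every mean field* (Theorem 1). We replace the two inequalities by an identity valid for all $W$ and $\mu$. We give a closed form with uniformly small relative error, extend it to non-Gaussian noise, and control the realised information. The answer contains a masking term: a mean field can lower the information from order $N$ to order $\sqrt N$.

2. *A graph criterion for the filter* (Theorem 2). From an unstructured initial field, the filter is consistent if and only if $\tau_W\to\infty$. On every undirected graph its variance has exact order $1/(1+\tau_W)$. No stability or degree condition is needed.

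3. *Minimax rates for drifting spillovers* (Theorem 3). Over Hölder paths we find the optimal rate jointly in the network and the number of periods. The lower bound covers smoothers. PRP leave open a matching minimax bound over an explicit path class.

4. *A different criterion for counts* (Theorem 4). In the Poisson model, error $o(r^{-1/2})$ is uniformly attainable if and only if $\sum_j\min\{1,\|MWe_j\|^2/r\}\to\infty$.

**Related work.** Estimation theory for network autoregressions usually assumes a nondegenerate limiting design (Zhu et al., 2017; Armillotta and Fokianos, 2024; Zhang, Zhang and Wang, 2026). The path rates of Papamichalis, Ruane and Papamichalis (2026) likewise assume information proportional to the sample size. Here the size of the information is derived from the graph.

The closest results outside PRP concern static models. The reflection problem is due to Manski (1993), and Lee (2004) found slow rates when groups grow. Hayes and Levin (2024) obtain lower bounds in terms of $\|W\|_F$ for the linear-in-means model and ask whether longitudinal models have the same difficulty. Theorems 2 and 3 answer this for (1). Wang and Jadbabaie (2025) analyse static estimators when degrees are nearly regular, which excludes the hubs that separate our Gaussian and count criteria.

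We borrow several techniques. The Laplace transform for moments of ratios is classical (Magnus, 1986). Lemma 3 is a vector form of the Kolmogorov–Rogozin inequality, proved by the method of Esseen (1968). Splitting the variables to make a quadratic problem linear follows Costello, Tao and Vu (2006), and extracting a Bernoulli component by conditioning follows Aizenman et al. (2009).

**Outline.** Section 2 sets out the models and Section 3 states the results. Section 4 works through examples, and Section 5 discusses scope. Appendix A contains the proofs.

## 2 Network state-space models

### 2.1 Notation

Let $N\ge3$, $n=N-1$ and $M=I-\mathbf 1\mathbf 1^\top/N$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Positive constants $c,C$ may change between lines and never depend on $N$ or $W$.

A *network* is a nonnegative matrix $W$ with zero diagonal and $W\mathbf 1=\mathbf 1$. It is an *undirected graph* if it is the row-normalised adjacency matrix of a simple undirected graph without isolated nodes. The complete graph is $W_c=(\mathbf 1\mathbf 1^\top-I)/n$. Put

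$$
H=M(W-W_c),\qquad \tau_W=\|MW\|_F^2,\qquad \kappa=\|H\|_F^2 .
$$

Lemma 1 shows that $\kappa=\tau_W-1/n$, and that $\kappa=0$ only for $W=W_c$.

### 2.2 The Gaussian NSSM

Let $\theta_t=(\beta_{0,t},\beta_{1,t},\beta_{2,t})^\top$, $X_t=[\mathbf 1,Wy_{t-1},y_{t-1}]$ and $\mathcal F_t=\sigma(y_0,\dots,y_t)$. The observations satisfy

$$
y_t=X_t\theta_t+\varepsilon_t,\qquad \varepsilon_t\sim\mathcal N(0,\sigma^2I). \tag{2}
$$

The state starts from a nondegenerate Gaussian law and has $\mathcal N(0,Q)$ increments, with $Q\succ0$. The initial values, increments and errors are mutually independent.

The profile information at a lagged field $x$ is

$$
\mathcal I(x)=\sigma^{-2}\min_{b\in\mathbb R^2}\|Wx-b_0\mathbf 1-b_1x\|^2 .
$$

Write $\mathcal I_t=\mathcal I(y_{t-1})$, and let $b_t^*$ be the corresponding minimiser. By PRP, Theorem 2(i)–(ii), the law of $\beta_{1,t}$ given $\mathcal F_t$ is the Gaussian law computed by the Kalman filter, and its variance $v_t$ satisfies

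$$
\mathcal I_t\le 1/v_t\le \mathcal I_t+(1+\|b_t^*\|^2)/\lambda_{\min}(Q). \tag{3}
$$

### 2.3 The Poisson NSSM

Put $x_t=\log(1+y_t)$ entrywise. Given the past and the coefficients, the counts $y_{i,t}$ are independent Poisson variables with

$$
\log\lambda_{i,t}=\beta_{0,t}+\beta_{1,t}(Wx_{t-1})_i+\beta_{2,t}x_{i,t-1}. \tag{4}
$$

## 3 Theory

### 3.1 Cross-sectional information for an arbitrary mean field

Let $x=\mu+\sigma\xi$, where $\xi$ has independent centred coordinates. Set $m=M\mu/\sigma$ and $s=n+\|m\|^2$, and define

$$
K=\kappa+\|Hm\|^2-\frac{(m^\top Hm)^2+\|H^\top m\|^2}{s}. \tag{5}
$$

The exact formula uses three polynomials in $m$,

$$
\begin{aligned}
D_0&=N\kappa-\operatorname{tr}H^2,\\
D_1&=\kappa\|m\|^2+(N+3)\|Hm\|^2-\|(H+H^\top)m\|^2,\\
D_2&=\|m\|^2\|Hm\|^2-(m^\top Hm)^2,
\end{aligned}
$$

and the weights $h_k=\mathbb E\,(N+1+2k+2P)^{-1}$, where $P$ is Poisson with mean $\|m\|^2/2$. All four terms in

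$$
sK=n\kappa+\big(\kappa\|m\|^2-\|H^\top m\|^2\big)+n\|Hm\|^2+D_2 \tag{6}
$$

are nonnegative. Hence $K\ge n\kappa/s$ and $K\ge\kappa-\|H\|^2$.

**Theorem 1 (Information about the spillover).** *Let $W\ne W_c$ be any network, let $\mu\in\mathbb R^N$ be arbitrary, and write $\mathcal I=\mathcal I(x)$. In (i)–(iii), let $\xi$ be standard Gaussian.*

*(i) (Exact formula.)*
$$
\mathbb E\,\mathcal I=D_0h_0+D_1h_1+D_2h_2 .
$$
*If $\mu$ is constant, this equals $\tau_W-(\tau_W+\operatorname{tr}W^2)/(N+1)$.*

*(ii) (Closed form.)*
$$
\left|\frac{\mathbb E\,\mathcal I}{K}-1\right|\le\frac1{\sqrt n}+\frac6n .
$$

*(iii) (Realised information.) For an absolute constant $C$ and all $0<\epsilon\le1$,*
$$
\mathbb P(\mathcal I\le\epsilon K)\le C\epsilon^{1/5},\qquad
\mathbb P\Big(\Big|\frac{\mathcal I}K-1\Big|>\epsilon\Big)\le\frac C{\epsilon^2}\Big(\frac1N+\frac{\|H\|^2}K\Big).
$$

*(iv) (Other noise laws.) Suppose only that $0<v_0\le\mathbb E\xi_i^2\le1$ and $\mathbb E\xi_i^8\le L$ for all $i$. Then, with $C=C(v_0,L)$,*
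$$
v_0^2-\frac C{\sqrt N}\le\frac{\mathbb E\,\mathcal I}K\le\frac1{v_0}+\frac C{\sqrt N}.
$$
*In particular, unit variances give $\mathbb E\,\mathcal I=\{1+O(N^{-1/2})\}K$ uniformly in $W$ and $\mu$.*

**Remark 1 (Comparison with the earlier bounds).** For $t\ge2$ the theorem applies to $\mathcal I_t$ given $(\mathcal F_{t-2},\theta_{t-1})$, with $\mu=X_{t-1}\theta_{t-1}$. For $t\ge3$ this mean is almost surely nonconstant, since $My_{t-2}\ne0$ and $\theta_{t-1}$ has a conditional density. For a constant mean, part (i) identifies the deficit from $\tau_W$ and shows that it is below 2. Since the error in (ii) is relative, the result also remains informative when $\tau_W$ is small.

**Remark 2 (Reading the formula).** The first two terms of (5) are the variation that the noise and the mean give the network regressor. The term $(m^\top Hm)^2/s$ removes what the own lag explains on average. The term $\|H^\top m\|^2/s$ measures *masking*: noise that the network sends in the direction of $m$ resembles a change in the own-lag coefficient. Section 4 shows that masking can remove almost all the information.

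For fields of ordinary size, masking costs at most a constant factor.

**Corollary 1.** *Let $W\neq W_c$, and let $\mu$ be random and independent of the standard Gaussian vector $\xi$. If $\mathbb E\|Mx\|^2\le L\sigma^2N$ with $L\ge1$, then $\mathbb P\{\mathcal I(x)\le\epsilon\kappa\}\le CL\epsilon^{1/10}$ for $0<\epsilon\le1$.*

### 3.2 Filtering accuracy

PRP state consistency in terms of the random quantity $\mathcal I_t$. We can now state it in terms of the network alone.

**Theorem 2 (When the filter learns).** *Consider Gaussian NSSMs on any sequence of networks with $N\to\infty$. Fix $t\ge2$, $\sigma$ and the state law. Let the entries of $y_0$ be i.i.d. from a fixed law with finite variance.*

*(i) (Upper bound.) $v_t=O_P\{1/(1+\tau_W)\}$.*

*(ii) (Criterion.) The filtered spillover is consistent if and only if $\tau_W\to\infty$. Otherwise no $\mathcal F_t$-measurable estimator is consistent.*

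*(iii) (Exact order.) On undirected graphs, both $(1+\tau_W)v_t$ and its reciprocal are $O_P(1)$.*

*(iv) (Exact constant.) If $\tau_W\to\infty$ and $\|W\|^2=o(\tau_W)$, then $K_tv_t\to1$ in probability, where $K_t$ is (5) at $\mu=X_{t-1}\theta_{t-1}$.*

Part (iii) needs a separate fact about graphs. Old shocks reach the current regressor through powers of $W$, and hubs can make $\|W\|$ of order $\sqrt N$. Lemma 2 shows that nevertheless $\|MW^k\|_F^2\le9\tau_W$ for every undirected graph and every $k\ge1$.

### 3.3 Minimax rates for a drifting spillover

Now use (2) with $y_0=0$, known $\sigma$ and deterministic coefficients. Fix $0<\rho<1$ and $0<\gamma\le1$. Let $\mathcal P$ consist of the paths $(\theta_u)_{u=1}^T$ such that

$$
|\beta_{1,u}|+|\beta_{2,u}|\le\rho,\qquad |\beta_{1,u}-\beta_{1,u'}|\le(|u-u'|/T)^\gamma .
$$

The intercepts are unrestricted time effects, and the own-lag path need not be smooth. With $1/0=\infty$, define

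$$
\psi=\min\big\{1,\ \kappa^{-1/2},\ (T\kappa)^{-\gamma/(2\gamma+1)}\big\}.
$$

**Theorem 3 (Minimax rate on every network).** *Let $W$ be any network and let $\max(2,T/2)\le t\le T$.*

*(i) (Attainability.) For every $\eta>0$ there is an $\mathcal F_t$-measurable estimator $\hat\beta$ such that, with $C=C(\eta,\rho)$,*
$$
\sup_{\mathcal P}\mathbb P(|\hat\beta-\beta_{1,t}|>C\psi)\le\eta .
$$

*(ii) (Lower bound.) Every $\mathcal F_T$-measurable estimator satisfies*
$$
\sup_{\mathcal P}\mathbb P(|\hat\beta-\beta_{1,t}|\ge\rho\psi/4)\ge1/4 .
$$

Uniform consistency is therefore possible exactly when $T\kappa\to\infty$. This makes the reflection problem quantitative: the number of periods must be large compared with the inverse squared distance from the complete graph.

### 3.4 Learning a spillover from counts

Column $j$ of $W$ describes the influence of node $j$, and $\tau_W=\sum_j\|MWe_j\|^2$. For $r\ge1$, define the capped functional

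$$
\nu_W(r)=\sum_{j=1}^N\min\Big\{1,\frac{\|MWe_j\|^2}r\Big\}.
$$

Fix $B\ge1$ and $2\le t\le T$. Consider (4) with known initial counts at most $B$. Let $\Theta$ be the set of deterministic paths with every $\theta_u\in[-B,B]^3$.

**Theorem 4 (Attainable accuracy for counts).** *Let $W$ be any network and let $r\ge1$.*

*(i) (Attainability.) For every $\eta>0$ there is $C=C(\eta,B,t)$ such that, if $\nu_W(r)\ge C$, some $\mathcal F_t$-measurable estimator satisfies*
$$
\sup_\Theta\mathbb P(|\hat\beta-\beta_{1,t}|>Cr^{-1/2})\le\eta .
$$

*(ii) (Lower bound.) If $\nu_W(r)\le\nu$ with $\nu\ge1$, every $\mathcal F_T$-measurable estimator satisfies*
$$
\sup_\Theta\mathbb P\Big(|\hat\beta-\beta_{1,t}|\ge\frac1{8\sqrt{\nu r}}\Big)\ge\frac{6^{-\nu}}{120}.
$$

*(iii) (Criterion.) Along any sequence of networks and scales $r_N\ge1$, there are estimators with $\sqrt{r_N}(\hat\beta-\beta_{1,t})\to0$ in probability, uniformly over $\Theta$, if and only if $\nu_W(r_N)\to\infty$. In particular, uniform consistency is equivalent to $\nu_W(1)\to\infty$.*

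If $\tau_W\to\infty$ and $\max_j\|MWe_j\|^2=o(\tau_W)$, the optimal rate is $\tau_W^{-1/2}$, as for Gaussian data. To see this, take $r=\tau_W/C$ in (i) and $r=\tau_W$ in (ii). The models differ when a few nodes supply most of $\tau_W$. Gaussian outcomes at those nodes almost never coincide, whereas counts tie with positive probability.

## 4 Examples

### 4.1 A forest of stars (Theorems 2 and 4)

Take $k\ge2$ disjoint undirected stars with $\ell$ leaves each, so $N=k(\ell+1)$. A centre has $\|MWe_j\|^2=\ell-\ell^2/N\in[\ell/2,\ell]$, and a leaf has $\|MWe_j\|^2\le\ell^{-2}$. Thus

$$
N/4\le\tau_W\le N,\qquad k/2\le\nu_W(1)\le2k .
$$

The Gaussian filter has rate $N^{-1/2}$ for every $k\ge2$. For counts, uniform consistency is impossible when $k$ stays bounded, and the rate is $N^{-1/2}$ as soon as $k\to\infty$.

### 4.2 Masking (Theorem 1)

Let $k=2$, so that $\tau_W=\ell+1+1/\ell$. Let $f$ be the unit contrast between the two sets of leaves, and $g$ the matching unit contrast between the centres. Then $Wf=g/\sqrt\ell$ and $W^\top f=\sqrt\ell\,g$. For $m=\sqrt a\,f$, formula (5) gives

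$$
K=1+\frac{\ell n}{n+a}+\frac a\ell+O(1/N).
$$

The expected information has order $N$ at $a=0$ and order $\sqrt N$ at $a=N^{3/2}$. Consequently no lower bound of the form $c\tau_W-C$ holds for all means, even on undirected graphs.

## 5 Discussion

**Recommended reporting.** For continuous outcomes, $\kappa$ summarises what the graph offers in a period, and $K$ accounts for the mean field. For counts, $\nu_W(1)$ should accompany $\tau_W$, since the latter can be large where uniform consistency fails.

**Limitations.** Theorem 4 concerns accuracy uniform over coefficient paths. It does not exclude consistency at particular paths, and its estimator is a trimmed maximum likelihood estimator. We make no claim about the Laplace filter. Theorem 3 treats $\gamma\le1$ as known, and its lower bound uses unrestricted time effects. All results assume a known network and conditionally independent noise across nodes.

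**Extensions.** Natural next questions are adaptation to unknown smoothness and an analogue of (5) for several networks fitted together.

## Appendix A Proofs

### A.1 Auxiliary lemmas

We use the following known inequalities.

- **Small balls** (Carbery and Wright, 2001). A nonzero polynomial $f$ of degree at most four in a standard Gaussian vector satisfies $\mathbb P(|f|\le\epsilon\|f\|_{L^2})\le C\epsilon^{1/4}$.
- **Hypercontractivity** (Mossel et al., 2010, Section 3). Let the $\xi_i$ be independent and centred, with $\|\xi_i\|_{L^4}\le A\|\xi_i\|_{L^2}$. A multilinear polynomial $f(\xi)$ of degree at most two satisfies $\|f\|_{L^4}\le C(A)\|f\|_{L^2}$. Minkowski's inequality, applied to the sum of squared coordinates, extends this to vector-valued $f$.
- **Two hypotheses** (Tsybakov, 2009, Chapter 2). Let $p_0,p_1$ be the data densities under two priors, each fixing the target, at values $\Delta$ apart. Every estimator errs by at least $\Delta/2$ with worst-case probability at least $\frac12\int\min(p_0,p_1)$. The overlap $\int\min(p_0,p_1)$ is at least $1-\sqrt{\mathrm{KL}/2}$, and at least $\frac12(\int\sqrt{p_0p_1})^2$.

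**Lemma 1 (Centred geometry).** *We have $(MW)^k=MW^k$ for $k\ge1$, $H=MHM$, and*
$$
\operatorname{tr}H=0,\qquad \kappa=\tau_W-1/n,\qquad \operatorname{tr}H^2=\operatorname{tr}W^2-N/n .
$$
*Moreover $\kappa=0$ if and only if $W=W_c$. With $z=Mx/\sigma$, $S=\|z\|^2$ and $D=\|z\|^2\|Hz\|^2-(z^\top Hz)^2$,*
$$
\mathcal I(x)=\min_b\|Hz-bz\|^2,\qquad D=S\,\mathcal I(x).
$$

*Proof.* Since $MW\mathbf 1=0$, we have $MWM=MW$. Also $H=MW+M/n$, $\operatorname{tr}(MW)=-1$ and $\operatorname{tr}(MW^2)=\operatorname{tr}W^2-1$. Expanding gives the matrix identities. If $H=0$, all rows of $W-W_c$ are equal, and its zero diagonal forces them to vanish. Minimising over the intercept in $\mathcal I(x)$ applies $M$, and the term $M/n$ only shifts the slope. The last identity is the projection formula. ∎

**Lemma 2 (Powers of the weight matrix).** *Let $k\ge1$. Every network satisfies $\|MW^k\|_F^2\le\tau_W^k$. Every undirected graph satisfies $\|MW^k\|_F^2\le9\tau_W$.*

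*Proof.* The first claim follows from Lemma 1 and submultiplicativity. For the second, let $k\ge2$ and write $\tau=\tau_W$. Let $W_i$ be row $i$, $d_i$ the degree of $i$, and $c_{ij}$ the number of common neighbours of $i$ and $j$. Put

$$
q_{ij}=\|W_i-W_j\|^2=\frac{d_i+d_j-2c_{ij}}{d_id_j},\qquad
p_{ij}=\tfrac12\|W_i-W_j\|_1=1-\frac{c_{ij}}{\max(d_i,d_j)} .
$$

Then $\sum_{i,j}q_{ij}=2N\tau$. Since $c_{ij}\le\min(d_i,d_j)$, we have $p_{ij}\le d_iq_{ij}$ and $|d_i^{-1}-d_j^{-1}|\le q_{ij}$.

Set $p_i=N^{-1}\sum_jp_{ij}\le1$, $\phi_i=1/d_i$ and $g=M\phi$. Averaging over $j$, and using $\sum_i g_i=0$, gives

$$
\sum_ip_i/d_i\le2\tau,\qquad \sum_ig_i^+=\sum_ig_i^-\le\tau . \tag{7}
$$

By convexity, row $l$ of $W^{k-1}$ has squared norm at most $(W^{k-2}\phi)_l$. With $f=W^{k-1}\phi$, Cauchy–Schwarz therefore yields

$$
\|(W_i-W_j)W^{k-1}\|^2\le2p_{ij}\sum_l(w_{il}+w_{jl})(W^{k-2}\phi)_l=2p_{ij}(f_i+f_j).
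$$

Summing over $i,j$ and dividing by $2N$, we obtain

$$
\|MW^k\|_F^2\le2\sum_ip_if_i\le2\sum_ip_i\bar\phi+2\sum_ip_i(W^{k-1}g^+)_i ,
$$

where $\bar\phi$ is the average of $\phi$. As $\bar\phi\le1/d_i+g_i^-$, (7) gives $\sum_ip_i\bar\phi\le3\tau$.

The degrees form an invariant measure for $W$, so $W$ contracts the norm $(\sum_id_ix_i^2)^{1/2}$. Since $d_ig_i^+\le1$,

$$
\sum_ip_i(W^{k-1}g^+)_i\le\Big(\sum_i\frac{p_i^2}{d_i}\Big)^{1/2}\Big(\sum_id_i(g_i^+)^2\Big)^{1/2}\le\sqrt2\,\tau .
$$

Finally, $2(3+\sqrt2)<9$. ∎

**Lemma 3 (Anti-concentration).** *Let $\zeta_j$ be independent Bernoulli variables with means in $[p,1-p]$, where $p>0$. Let $a$ and the $v_j$ be vectors in a Euclidean space, and suppose $\Omega=\sum_j\min(1,\|v_j\|^2/r)>0$. Then*
$$
\mathbb P\Big(\Big\|a+\sum_j\zeta_jv_j\Big\|^2\le r\Big)\le C(p)\,\Omega^{-1/2}.
$$

*Proof.* Rescale to $r=1$, discard zero vectors, and put $\omega_j=\min(1,\|v_j\|^2)$. Let $V=a+\sum_j\zeta_jv_j$, and let $g$ be an independent standard Gaussian vector. With $c=p(1-p)$,

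$$
e^{-1/2}\,\mathbb P(\|V\|\le1)\le\mathbb Ee^{-\|V\|^2/2}=\mathbb Ee^{\mathrm i g^\top V}
\le\mathbb E\exp\Big\{-c\sum_j(1-\cos g^\top v_j)\Big\}.
$$

By Jensen's inequality, the right side is at most

$$
\sum_j\frac{\omega_j}\Omega\,\mathbb E\exp\Big\{-\frac{c\Omega}{\omega_j}(1-\cos g^\top v_j)\Big\}.
$$

The density of $g^\top v_j$ modulo $2\pi$ is at most $C\omega_j^{-1/2}$, and $\int_{-\pi}^\pi e^{-b(1-\cos x)}dx\le Cb^{-1/2}$ for $b>0$. Each expectation is thus at most $C(c\Omega)^{-1/2}$. ∎

### A.2 Proof of Theorem 1

We use $z,S,D$ from Lemma 1. For Gaussian noise, $z$ is $\mathcal N(m,I)$ on the $n$-dimensional space $\mathbf 1^\perp$.

*(i)* For symmetric operators $A,A'$ on this space,
$$
\operatorname{Cov}(z^\top Az,z^\top A'z)=2\operatorname{tr}(AA')+4m^\top AA'm .
$$
Since $\operatorname{tr}H=0$, this gives

$$
\begin{aligned}
\mathbb E\|z\|^2\|Hz\|^2&=s(\kappa+\|Hm\|^2)+2\kappa+4\|Hm\|^2,\\
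\mathbb E(z^\top Hz)^2&=(m^\top Hm)^2+\kappa+\operatorname{tr}H^2+\|(H+H^\top)m\|^2 .
\end{aligned}
$$

Subtracting, $\mathbb ED=D_0+D_1+D_2$.

By Tonelli's theorem, $\mathbb E\,\mathcal I=\int_0^\infty\mathbb E(De^{-aS})\,da$. Put $p=(1+2a)^{-1}$. The density of $z$ multiplied by $e^{-aS}$ equals $p^{n/2}e^{-\|m\|^2(1-p)/2}$ times the $\mathcal N(pm,pI)$ density. Now $D$ is homogeneous of degree four in $z$, and $D_k$ is homogeneous of degree $2k$ in $m$. The mean of $D$ under the new law is therefore $\sum_kp^{2+k}D_k$. Changing variables,

$$
\mathbb E\,\mathcal I=\sum_{k=0}^2D_k\cdot\frac12\int_0^1p^{n/2+k}e^{-\|m\|^2(1-p)/2}\,dp .
$$

The exponential equals $\mathbb Ep^P$, so the coefficient of $D_k$ is $h_k$. If $m=0$, the sum is $D_0/(N+1)$, and Lemma 1 gives $D_0=N\tau_W-\operatorname{tr}W^2$.

*(ii)* Using $p\le e^{-(1-p)}$ in the integral gives $h_k\le1/s$. Jensen's inequality gives $h_k\ge1/(s+6)$.

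Let $\chi$ be the inner product of the components of $Hm$ and $H^\top m$ orthogonal to $m$, with $\chi=0$ if $m=0$. For $m\neq0$, the first component has squared norm $D_2/\|m\|^2$ and the second at most $\kappa\|m\|^2$. By (6),

$$
2|\chi|\le2\sqrt{\kappa D_2}\le\frac{n\kappa+D_2}{\sqrt n}\le\frac{sK}{\sqrt n}. \tag{8}
$$

The components of $Hm$ and $H^\top m$ along $m$ coincide, so $0\le(Hm)^\top H^\top m-\chi\le\|Hm\|^2$. Hence

$$
(n+1)\|Hm\|^2\le D_1+2\chi-\big(\kappa\|m\|^2-\|H^\top m\|^2\big)\le(n+3)\|Hm\|^2 .
$$

Also $n\kappa\le D_0\le(n+2)\kappa$, because $|\operatorname{tr}H^2|\le\kappa$. Thus $D_0$, $D_1+2\chi$ and $D_2$ are nonnegative, and comparison with (6) gives

$$
sK\le D_0+(D_1+2\chi)+D_2\le(1+3/n)sK . \tag{9}
$$

Inserting (8), (9) and the bounds on $h_k$ into (i), we get

$$
\frac s{s+6}-\frac1{\sqrt n}\le\frac{\mathbb E\,\mathcal I}K\le1+\frac3n+\frac1{\sqrt n}.
$$

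Since $s\ge n$, this proves (ii). The same two displays show that

$$
1-n^{-1/2}\le\frac{\mathbb ED}{sK}\le1+n^{-1/2}+3/n . \tag{10}
$$

*(iii)* By (10), $\|D\|_{L^2}\ge sK/4$. Markov's inequality and the small-ball inequality give

$$
\mathbb P(\mathcal I\le\epsilon K)\le\mathbb P(S>\epsilon^{-1/5}s)+\mathbb P(D\le\epsilon^{4/5}sK)\le C\epsilon^{1/5}.
$$

For the second bound, write $a\wedge b=(ab^\top-ba^\top)/\sqrt2$, so that $\|a\wedge b\|_F^2=\|a\|^2\|b\|^2-(a^\top b)^2$. Then $D=\|F\|_F^2$ for $F=z\wedge Hz$.

Let $b=z^\top Hz/S$, which satisfies $|b|\le\|H\|$. The derivative of $F$ in a unit direction $e$ is

$$
e\wedge(Hz-bz)+z\wedge(He-be).
$$

Its norm is at most $\sqrt{\mathcal I}+2\|H\|\sqrt S$. The Gaussian Poincaré inequality gives $\operatorname{Var}\sqrt D\le2\mathbb E\,\mathcal I+8s\|H\|^2$.

Put $X=\sqrt{D/(sK)}$. Since $0\le\|X\|_{L^2}-\mathbb EX\le\sqrt{\operatorname{Var}X}$, part (ii) and (10) yield

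$$
\mathbb E(X-1)^2\le C(1/N+\|H\|^2/K).
$$

Also $\mathbb E(S/s-1)^2\le4/s$. As $\mathcal I/K=X^2/(S/s)$, Chebyshev's inequality applied to $X$ and $S/s$ finishes the proof.

*(iv)* Substitute $z=m+M\xi$ and split $F=F'+R$, where

$$
R=\sum_i\xi_i^2\,(Me_i)\wedge(He_i)
$$

and $F'$ is multilinear of degree at most two. Since $\|R\|_F\le\sqrt2\,\|H\operatorname{diag}(\xi_i^2)\|_F$, Minkowski's inequality gives

$$
\|R\|_{L^4}^2\le C\kappa\le CsK/n . \tag{11}
$$

Distinct multilinear monomials are orthogonal. Hence $\mathbb E\|F'\|_F^2$ is a polynomial of degree at most two in the variances, with nonnegative coefficients that do not depend on the noise law. It lies between $v_0^2V$ and $V$, where $V$ is its value at unit variances. Applying (10) and (11) to Gaussian noise shows that $V=sK\{1+O(n^{-1/2})\}$. For the given noise, (11) and hypercontractivity now imply

$$
v_0^2-Cn^{-1/2}\le\frac{\mathbb ED}{sK}\le1+Cn^{-1/2},\qquad \|D\|_{L^2}\le CsK . \tag{12}
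$$

Next, $S=\|m\|^2+2m^\top\xi+\sum_i\xi_i^2-N^{-1}(\sum_i\xi_i)^2$. Its mean $\bar s$ lies in $[v_0s,s]$. The Marcinkiewicz–Zygmund inequality gives $\|S-\bar s\|_{L^4}\le C\sqrt s$, and so $\mathbb P(S<\bar s/2)\le C/s^2$.

We have $\mathcal I-D/\bar s=\mathcal I(\bar s-S)/\bar s$. Use $\mathcal I\le2D/\bar s$ when $S\ge\bar s/2$, and $\mathcal I\le\|Hz\|^2$ otherwise. By Cauchy–Schwarz and hypercontractivity,

$$
\begin{aligned}
\mathbb E|\mathcal I-D/\bar s|
&\le\frac{2\|D\|_{L^2}\|S-\bar s\|_{L^2}}{\bar s^2}+\big\{\mathbb E\|Hz\|^4\,\mathbb P(S<\bar s/2)\big\}^{1/2}\\
&\le\frac{CK}{\sqrt s}+\frac{C(\kappa+\|Hm\|^2)}s\le\frac{CK}{\sqrt n}.
\end{aligned}
$$

The last step uses (6). Together with (12), this proves (iv). ∎

### A.3 Proof of Corollary 1

Here $\mathbb Es=\mathbb E\|Mx\|^2/\sigma^2\le LN$, so $\mathbb P(s>n/\sqrt\epsilon)\le2L\sqrt\epsilon$. Outside this event, $\epsilon\kappa\le\sqrt\epsilon\,K$. Apply Theorem 1(iii) conditionally on $\mu$. ∎

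### A.4 Proof of Theorem 2

The law of $(\theta_1,\dots,\theta_t)$ does not depend on $N$, and the path is independent of $y_0$ and the errors. It suffices to prove the stochastic bounds conditionally on the path, uniformly over bounded sets of paths.

Since the rows of $W$ are probability vectors,

$$
\max_i\|y_{i,u}\|_{L^2}\le|\beta_{0,u}|+(|\beta_{1,u}|+|\beta_{2,u}|)\max_i\|y_{i,u-1}\|_{L^2}+\sigma . \tag{13}
$$

Thus $\mathbb E\|y_{t-1}\|^2$ and $\mathbb E\|Wy_{t-1}\|^2$ are at most $CN$.

*(i)* The variance $v_t$ is at most the prior variance of $\beta_{1,t}$, a constant. When $\kappa>0$, Corollary 1 and (3) also give $v_t=O_P(1/\kappa)$. Combine the two bounds.

*(ii) and (iii)* The slope in $b_t^*$ is at most $\|Wy_{t-1}\|/\|My_{t-1}\|$ in absolute value. This is $O_P(1)$, because $\|My_{t-1}\|^2/\sigma^2$ stochastically dominates $\chi_n^2$. The intercept is then $O_P(1)$ as well. So (3) becomes

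$$
1/v_t=\mathcal I_t+O_P(1). \tag{14}
$$

Put $\varepsilon_0=y_0-\mathbb Ey_0$. Iterating (2), and using $MW^k\mathbf 1=0$, gives

$$
MWy_{t-1}=\sum_{u=0}^{t-1}MWp_u(W)\varepsilon_u ,
$$

where the polynomials $p_u$ have degree at most $t-1$ and bounded coefficients. Each $\varepsilon_u$ has covariance proportional to $I$. Therefore

$$
\mathbb E\,\mathcal I_t\le\sigma^{-2}\mathbb E\|MWy_{t-1}\|^2\le C\max_{1\le k\le t}\|MW^k\|_F^2 .
$$

On undirected graphs, Lemma 2 and (14) give $1/v_t=O_P(1+\tau_W)$. With (i), this proves (iii).

If $\tau_W\to\infty$, consistency follows from (i), since the filter's error is conditionally $\mathcal N(0,v_t)$. Otherwise $\tau_W$ is bounded along a subsequence, and there Lemma 2 gives $1/v_t=O_P(1)$. Under the joint law of state and data, any estimator has
$$
\mathbb P(|\hat\beta-\beta_{1,t}|\le\epsilon\mid\mathcal F_t)\le\epsilon/\sqrt{v_t},
$$
which rules out consistency.

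*(iv)* Since $\|H\|\le\|W\|+1/n$, we have $K_t\ge\kappa-\|H\|^2=\{1-o(1)\}\tau_W$ and $\|H\|^2/K_t\to0$. Theorem 1(iii) gives $\mathcal I_t/K_t\to1$ in probability. Now use (14). ∎

### A.5 Proof of Theorem 3

Put $h_*=T\psi^{1/\gamma}$. By the definition of $\psi$,

$$
\psi^2\kappa\max(1,h_*)\le1,\qquad\text{with equality if }\psi<1 . \tag{15}
$$

*(i)* If $\psi=1$, take $\hat\beta=0$. Otherwise use the last $h=\lceil h_*/4\rceil$ periods up to $t$. They all satisfy $u\ge2$, because $t-1\ge T/4$.

The intercepts do not affect $My_u$. Applying (13) with zero intercepts gives $\mathbb E\|My_u\|^2\le N\sigma^2/(1-\rho)^2$. By Corollary 1, there is $\epsilon=\epsilon(\eta,\rho)$ such that $\mathbb P(\mathcal I_u<\epsilon\kappa)\le\eta/4$ for all $u\ge2$. Let $J$ be the set of periods in the window with $\mathcal I_u\ge\epsilon\kappa$. Markov's inequality gives $\mathbb P(|J|<h/2)\le\eta/2$.

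For $u\in J$, let $\hat\beta_u$ be the least-squares spillover from cross-section $u$. The event $\{u\in J\}$ belongs to $\mathcal F_{u-1}$, and on it $\hat\beta_u-\beta_{1,u}$ is conditionally $\mathcal N(0,1/\mathcal I_u)$. By orthogonality of martingale differences,

$$
\mathbb E\Big\{\sum_{u\in J}(\hat\beta_u-\beta_{1,u})\Big\}^2\le\frac h{\epsilon\kappa}.
$$

Let $\hat\beta$ be the average of these estimates, or zero if $J$ is empty. With probability at least $1-\eta$,

$$
|\hat\beta-\beta_{1,t}|\le\Big(\frac{h-1}T\Big)^\gamma+\Big(\frac8{\eta\epsilon\kappa h}\Big)^{1/2}.
$$

The first term is at most $\psi$. The second is at most $C\psi$, since (15) gives $\kappa h\ge1/(4\psi^2)$.

*(ii)* Under hypothesis 0, set $\beta_{1,u}=\beta_{2,u}=0$. Under hypothesis 1, set

$$
\beta_{1,u}=\frac\rho2\big\{\psi-(|u-t|/T)^\gamma\big\}_+,\qquad \beta_{2,u}=\beta_{1,u}/n .
$$

Both choices satisfy the constraints of $\mathcal P$, and their targets differ by $\rho\psi/2$. Under hypothesis 1, at most $3\max(1,h_*)$ spillovers are nonzero, and $B_u=\beta_{1,u}W+\beta_{2,u}I$ satisfies $MB_u=\beta_{1,u}H$.

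Under both hypotheses, draw the intercepts independently from $\mathcal N(0,V_u)$. Given the past, $y_u$ is Gaussian with covariance $\sigma^2I+V_u\mathbf 1\mathbf 1^\top$, and its mean is $0$ or $B_uy_{u-1}$. The chain rule gives

$$
\mathrm{KL}(\mathbb P_0,\mathbb P_1)=\sum_u\frac{\beta_{1,u}^2\,\mathbb E_0\|Hy_{u-1}\|^2}{2\sigma^2}
+\sum_u\frac{\mathbb E_0(\mathbf 1^\top B_uy_{u-1}/N)^2}{2(V_u+\sigma^2/N)} .
$$

Since $\mathbb E_0\|Hy_{u-1}\|^2\le\sigma^2\kappa$, the first sum is at most $3/8$ by (15). In the second sum, the numerator of term $u$ is finite and depends only on earlier $V$'s. Choose $V_1,V_2,\dots$ successively so that this sum is at most $1/8$. The overlap is then at least $1/2$, and the two-hypothesis bound proves (ii). ∎

### A.6 Proof of Theorem 4

Write $x=x_{t-1}$ and $a_j=MWe_j$.

*(i)* We set aside a group of source nodes and fit the model on the other nodes. The randomness of the sources then enters the network regressor linearly and does not enter the own-lag regressor. Constants may depend on $\eta,B,t$. Since $N\ge\nu_W(r)$, we may assume $N$ is large.

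*Step 1: choosing the sources.* For a set $E$ of nodes, define

$$
b_j(E)=\frac1{2N}\sum_{i,i'\in E}(w_{ij}-w_{i'j})^2 .
$$

Let $b_j$ be its value when $E$ contains all nodes except $j$. Since $w_{jj}=0$, we have $b_j=\|a_j\|^2-N^{-1}\sum_iw_{ij}^2$. As $\sum_{i,j}w_{ij}^2\le N$ and $r\ge1$,

$$
\sum_j\min(1,b_j/r)\ge\nu_W(r)-1 .
$$

Choose a set $Y$ of $\lfloor N/8\rfloor$ nodes uniformly at random, and let $Z$ be its complement. Each $j$ belongs to $Y$ with probability at least $1/16$. Given $j\in Y$, the expected loss $b_j-b_j(Z)$ is at most $b_j/4$, so $b_j(Z)\ge b_j/2$ with probability at least $1/2$. We can therefore fix a deterministic split for which

$$
\Omega:=\sum_{j\in Y}\omega_j\ge\frac{\nu_W(r)-1}{64},\qquad \omega_j=\min\{1,b_j(Z)/r\}. \tag{16}
$$

*Step 2: trimming and conditioning.* By Jensen's inequality,
$$
\mathbb E(x_{i,u}\mid\mathcal F_{u-1})\le\log2+|\log\lambda_{i,u}|\le\log 2+B\{1+(Wx_{u-1})_i+x_{i,u-1}\}.
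$$
By induction, $\mathbb Ex_{i,u}$ and $\mathbb E|\log\lambda_{i,u}|$ are at most $C$ for all $i$ and $1\le u\le t$.

Write $y_{i,t-1}=2k_i+\zeta_i$ with $\zeta_i\in\{0,1\}$. Then

$$
x_i=x_i^\circ+\delta_i\zeta_i,\qquad x_i^\circ=\log(1+2k_i),\qquad \delta_i=\log\frac{2k_i+2}{2k_i+1}\le\log2 .
$$

Given $\mathcal G=\sigma(\mathcal F_{t-2},k_1,\dots,k_N)$, the $\zeta_i$ are independent Bernoulli variables with odds $\lambda_{i,t-1}/(2k_i+1)$.

Call node $i$ *retained* if $k_i\le R$ and $(Wx^\circ)_i\le R$. Call it *active* if $k_i\le R$ and $|\log\lambda_{i,t-1}|\le R$. Both properties are $\mathcal G$-measurable. Put $\epsilon=\eta/96$, and use Markov's inequality to fix $R$ so that each property fails with probability at most $\epsilon$ at every node. At active nodes, $\delta_i$ and both Bernoulli probabilities are bounded below by a positive constant.

Let $G$ be the set of retained nodes in $Z$. This set is observable. Let $\Pi$ be the projector in $\mathbb R^G$ onto the orthogonal complement of $\mathbf 1$ and $x_G$, and put

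$$
\mathcal J=\|\Pi(Wx)_G\|^2 .
$$

*Step 3: most source columns survive the projection.* Fix $j\in Y$, and let $w_j$ be column $j$ of $W$ restricted to $G$. Since $\mathbb E\{b_j(Z)-b_j(G)\}\le2\epsilon b_j(Z)$, we have $b_j(G)\ge b_j(Z)/2$ except with probability $4\epsilon$. Since $|Z|\ge7N/8$, the set $G$ contains at least $N/2$ active nodes except with probability $6\epsilon$.

Condition on $\mathcal G$ and suppose both events hold. Write $x_G=\bar x+e$, where $\bar x$ is the conditional mean. Let $\Pi'$ project onto $\operatorname{span}(\mathbf 1,w_j,\bar x)$. Then

$$
\operatorname{dist}^2\{x_G,\operatorname{span}(\mathbf 1,w_j)\}\ge\|e\|^2-\|\Pi'e\|^2 .
$$

The first term is a sum of independent $[0,1]$-valued variables with total mean at least $cN$. The second has mean at most 3. By the inequalities of Chebyshev and Markov, the squared distance is at least $cN/4$ except with probability $C/N$.

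Let $M_G$ denote centring on $G$. Evaluating the Gram determinant of $M_Gx_G$ and $M_Gw_j$ in two ways gives

$$
\|\Pi w_j\|^2\,\|M_Gx_G\|^2=\|M_Gw_j\|^2\operatorname{dist}^2\{x_G,\operatorname{span}(\mathbf 1,w_j)\}.
$$

Here $\|M_Gx_G\|^2\le CN$ and $\|M_Gw_j\|^2\ge b_j(G)$. On the events above, therefore, $\|\Pi w_j\|^2\ge c_1b_j(Z)$ for a constant $c_1>0$.

Call $j\in Y$ *useful* if it is active and satisfies this last inequality. For large $N$, each $j\in Y$ fails to be useful with probability at most $12\epsilon$. By Markov's inequality, the useful sources have total weight $\sum\omega_j\ge\Omega/2$ except with probability $24\epsilon$.

*Step 4: the information is large.* Condition on $\mathcal G$ and on $\zeta_Z$. This fixes $\Pi$ and the set of useful sources. Condition also on the bits of all other sources. Then, for a fixed vector $a$,

$$
\Pi(Wx)_G=a+\sum_{j\text{ useful}}\zeta_j\delta_j\Pi w_j ,
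$$

and the remaining bits are still independent with their original conditional laws. Lemma 3 gives

$$
\mathbb P(\mathcal J\le r)\le24\epsilon+C\Omega^{-1/2}.
$$

By (16), this is at most $\eta/2$ once $\nu_W(r)$ is large enough.

*Step 5: estimation.* Let $\hat\theta$ be a measurable maximiser, over $[-B,B]^3$, of the period-$t$ Poisson likelihood of the nodes in $G$. Let $\hat\beta$ be its spillover coordinate. On $G$ the regressors are bounded, so all candidate log intensities lie in a fixed bounded interval.

Put $X_G=[\mathbf 1,(Wx)_G,x_G]$ and $d=X_G(\hat\theta-\theta_t)$. Comparing the likelihoods at $\hat\theta$ and $\theta_t$ gives

$$
c\|d\|^2\le\sum_{i\in G}\lambda_{i,t}(e^{d_i}-1-d_i)\le(y_t-\lambda_t)_G^\top d .
$$

Given $\mathcal F_{t-1}$, the vector $d$ lies in a fixed space of dimension at most three, and the residual vector is centred with covariance at most $CI$. Projecting the residual onto that space shows that $\mathbb E\|d\|^2\le C$. Finally,

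$$
\|d\|^2\ge\|\Pi d\|^2=(\hat\beta-\beta_{1,t})^2\mathcal J .
$$

Markov's inequality and Step 4 prove (i).

*(ii)* Choose $\lambda\in(1,e)$ so that a Poisson variable $P$ with mean $\lambda$ has $\mathbb E\log(1+P)=\log2$. Such a value exists by continuity. At $\lambda=1$ the expectation is below $\log2$ by Jensen's inequality, and at $\lambda=e$ it is at least $\mathbb P(P\ge2)\log3>\log2$. For this $\lambda$, we have $\mathbb P(P=1)>1/6$ and $\operatorname{Var}\log(1+P)\le\lambda<4$.

Set $\theta_{t-1}=(\log\lambda,0,0)$, and set $\theta_u=0$ for $u\notin\{t-1,t\}$. The $x_j$ are then i.i.d. with mean $\log2$. Let $U=\{j:\|a_j\|^2>r\}$, so that $|U|\le\nu$ and $\sum_{j\notin U}\|a_j\|^2\le\nu r$.

With probability at least $6^{-\nu}$, every node in $U$ has count one at time $t-1$. Since $\sum_ja_j=0$, on that event

$$
MWx=\sum_{j\notin U}(x_j-\log2)a_j .
$$

Conditionally on that event, $\|MWx\|^2$ has mean at most $4\nu r$, and the nonnegative variable $\bar w=\mathbf 1^\top Wx/N$ has mean $\log2$. By Markov's inequality, the event

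$$
E=\{\|MWx\|^2\le16\nu r,\ \bar w\le3\}
$$

has probability at least $6^{-\nu}/2$.

Put $\Delta=1/(4\sqrt{\nu r})$. Compare the priors $\theta_t=(b,0,0)$ and $\theta_t=(b,\Delta,0)$, with $b$ uniform on $[-1,1]$ in both. Fix a history in $E$. For $b\in[0,1]$, pair $(b,0,0)$ with $(b-\Delta\bar w,\Delta,0)$, whose intercept is also in $[-1,1]$.

The paired log intensities differ by $\Delta MWx$, which has norm at most one, and all lie in $[-1,2]$. The two Poisson product laws thus have Hellinger affinity

$$
\exp\Big\{-\tfrac12\sum_i\big(\sqrt{\lambda_i}-\sqrt{\lambda_i'}\big)^2\Big\}\ge e^{-e^2/8}\ge e^{-1}.
$$

Their overlap is at least $e^{-2}/2$. Both priors have density $1/2$, so integrating over $b\in[0,1]$ shows that the conditional mixtures overlap by at least $e^{-2}/4$.

The data before time $t$ have the same law under both priors, and the data after time $t$ are i.i.d. Poisson with mean one. The total overlap is therefore at least $6^{-\nu}/(8e^2)\ge6^{-\nu}/60$. The two-hypothesis bound proves (ii).

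*(iii)* If $\nu_W(r_N)$ is bounded along a subsequence, part (ii) excludes the stated convergence. Suppose instead that $\nu_W(r_N)\to\infty$. Fix $\eta$, take $C$ from (i), and put $r'=r_N\nu_W(r_N)/C$. Eventually $r'\ge r_N$, and then

$$
\nu_W(r')\ge(r_N/r')\,\nu_W(r_N)=C .
$$

Part (i) gives $\sqrt{r_N}\,|\hat\beta-\beta_{1,t}|\le C^{3/2}\nu_W(r_N)^{-1/2}$ with probability at least $1-\eta$, uniformly over $\Theta$. Let $\eta$ decrease to zero sufficiently slowly. ∎
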